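# The Value of Rewiring in Lifelong Multi-Agent Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeLAMA framework of Tang et al., agents accumulate data and choose a new collaboration graph at every step. We ask how much this rewiring can gain over the best single graph whose overall strength is tuned over time. We answer the question for $N$ agents, horizon $T$ and fixed Gaussian tasks, where an isolated agent accumulates a squared error of about $\log T$. The largest possible gain per agent is: i) $(1/\mathrm e+o(1))\log T$ over all communication graphs; ii) only $(2+o(1))\log\log T$ under full communication; and iii) at most $2\log N+13$ at every horizon, where the factor 2 is again optimal. Rewiring can therefore be exponentially more valuable when communication is restricted. We also determine the optimal lifelong risk of every task configuration, up to an additive term independent of the horizon: it is a logarithmic length of a minimum spanning tree. In high dimension, the upper bounds extend to graphs learned from data by any rule.

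## 1 Introduction

A good partner early in life need not remain one. An agent with little data benefits from anyone whose task is roughly similar, while an experienced agent benefits only from close matches. This suggests that a collaboration graph should evolve even when the tasks do not.

Tang et al. [1] build an evolving graph into DeLAMA. Each agent summarizes its history in a finite memory. At each step, the agents select a weighted subgraph of the communication graph and update their models under its Laplacian penalty. Performance is accumulated over the whole lifetime. The authors motivate this design by the inadequacy of static graphs, but their theory concerns approximation and convergence within a single step.

We ask: **how much can changing the collaboration graph be worth over a lifetime?** Two other effects must be separated from this one. The first is *rescaling*: any graph should be used more weakly as data accumulate. The second is *discovery*: an estimated graph changes because the estimate improves. We therefore give the static graph an arbitrary strength schedule, and let both competitors know the task geometry. The remaining gap is the value of rewiring.

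This gap would be zero if the regularizer could be any positive semidefinite matrix. It comes entirely from two features of a collaboration graph: its weights are nonnegative, and it must respect the communication graph. We find that nonnegativity alone costs at most about $2\log\log T$, whereas the two together can cost a fraction $1/\mathrm e$ of the entire risk of isolated learning.

Section 2 states the problem. Section 3 constructs three static strategies, and Section 4 gives their guarantees and the matching lower bounds. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Task Setting

There are $N\ge2$ agents on a fixed, connected, undirected communication graph $\mathbf C$. Agent $i$ has a task $\theta_i\in\mathbb R^d$, the $i$-th row of $\Theta$. At each time $t=1,\dots,T$, it observes $\theta_i$ plus independent standard Gaussian noise. Under squared loss, the memory of [1] consists of the identity Hessian and the running mean. Let $\bar Y_t$ be the matrix of running means.

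A Laplacian is *admissible* if its weights $w_{ij}=w_{ji}\ge0$ vanish outside $\mathbf C$. Without the ridge term, the lifelong model update of [1] has the exact solution

$$\widehat\Theta_t=(I+L_t)^{-1}\bar Y_t ,\tag{1}$$

where the admissible Laplacian $L_t$ absorbs the regularization coefficient and the edge-weight budget.

Put $U=\Theta/\sqrt d$, with rows $u_i$. For $S=(I+L)^{-1}$, define the bias and variance terms

$$B(L)=\|(I-S)U\|_F^2,\qquad V(L)=\operatorname{tr}S^2 .$$

The *lifelong risk* of a deterministic sequence $L_1,\dots,L_T$, per agent and coordinate, is

$$R=\frac1{Nd}\sum_{t=1}^T\mathbb E\|\widehat\Theta_t-\Theta\|_F^2=\frac1N\sum_{t=1}^T\Big(B(L_t)+\frac{V(L_t)}t\Big).\tag{2}$$

Up to normalization, this is the expected excess of the accumulated test loss in [1]. Write $H_t=\sum_{\tau\le t}1/\tau$ and $H=H_T$. Isolated learning has risk $H=\log T+O(1)$.

Let $R_{\rm dyn}$ be the infimum of (2) over all admissible sequences. Let $R_{\rm stat}$ be the infimum over *static strategies* $L_t=\lambda_tL$, with one admissible $L$ and arbitrary $\lambda_t\ge0$. Both choices may depend on $\Theta$ and $T$. The **value of rewiring** is

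$$\Gamma=R_{\rm stat}-R_{\rm dyn}.$$

Note that: i) the risk depends on the tasks only through $UU^\top$, so random tasks with a known second moment are covered by taking $UU^\top=\mathbb E\,\Theta\Theta^\top/d$; and ii) without the Laplacian constraint, the Wiener filter $L_t=(UU^\top)^{-1}/t$, interpreted as a limit if necessary, is optimal at every time and is static.

Logarithms are natural, and constants in $O(\cdot)$ are absolute.

### 2.2 Relations to Previous Task Settings

| Setting | Weights are chosen | Graph evolves as data arrive | Compared with the best static graph over a lifetime |
|---|---|---|---|
| Given graph, tuned strength [2], [3] | ✗ | ✗ | ✗ |
| Multi-task averaging [4], [5] | ✓ | ✗ | ✗ |
| Online collaboration [1], [6], [7] | ✓ | ✓ | ✗ |
| This paper | ✓ | ✓ | ✓ |

We assume no cluster structure, separation between tasks, or generative graph.

## 3 Static Graphs for Lifelong Collaboration

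### 3.1 Optimization Problem

Let $\mathcal S$ be the closure of $\{(I+L)^{-1}:L\text{ admissible}\}$. Each $I+L$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence every $S\in\mathcal S$ is symmetric, has nonnegative entries and unit row sums, and satisfies $0\preceq S\preceq I$.

The set $\mathcal S$ is compact, and $B$ and $V$ are continuous functions of $S$. For $t\ge0$, let $S_t$ attain

$$\rho_t=\min_{S\in\mathcal S}\,(tB+V)\in[0,N].\tag{3}$$

Then $R_{\rm dyn}=\frac1N\sum_{t=1}^T\rho_t/t$. A static strategy must imitate all the $S_t$ with a single graph.

### 3.2 Solution Overview

**Freeze and stop.** Choose a time $\tau$. Use a graph that nearly attains $\rho_\tau$ until time $\tau$, and learn in isolation afterwards.

**Averaged graph.** Each $I-S_t$ is itself a Laplacian on the complete graph. Its weights record the total influence of one agent on another, including influence through intermediaries. Use

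$$L^\star=\frac1H\sum_{t=1}^T\frac{I-S_t}{\sqrt t},\qquad \lambda_t=\frac1{\sqrt t}.\tag{4}$$

**Spanning tree.** Give each edge $e=\{i,j\}$ of $\mathbf C$ the length $D_e=\|u_i-u_j\|^2$, and let $\mathcal T$ be a minimum spanning tree. Use the weights $1/D_e$ on $\mathcal T$ and the schedule $\lambda_t=1/t$. Zero lengths are handled by a limit.

## 4 Theoretical Analysis

**Arbitrary communication.** The first result gives the entire trade-off between what a static graph saves and what rewiring can add.

**Theorem 1.** *For any $\mathbf C$ and $\Theta$, write $R_{\rm stat}=(1-s)H$. Then*

$$\Gamma\le sH\log(1/s)\le H/\mathrm e .$$

*Conversely, for every $s\in(0,1)$ and all large $T$, there are scalar tasks on a path of $T\lceil H\rceil^3$ agents such that*

$$R_{\rm stat}\ge(1-s)\log T-O(\log\log T),\qquad R_{\rm dyn}\le\big(1-s-s\log\tfrac1s\big)\log T+O(1).$$

At $s=1/\mathrm e$, every static strategy has risk at least about $0.632\log T$, while rewiring achieves about $0.264\log T$. See Appendix A.2.

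**Full communication.** The gap is exponentially smaller when every pair may collaborate.

**Theorem 2.** *For any $\mathbf C$ and $\Theta$, strategy (4) has risk at most $R_{\rm dyn}+2\log H+11$. In particular, if $\mathbf C$ is complete, then*

$$\Gamma\le2\log H+11 .$$

*Conversely, for all large $T$ there are tasks with $N\le T^3$, $d\le\log T$ and complete $\mathbf C$ such that*

$$\Gamma\ge2\log\log T-O(\log\log\log T).$$

The first statement also applies to sparse networks. There, a fixed overlay graph with multi-hop links recovers all but $2\log H+11$ of the benefit of rewiring. See Appendix A.3.

**Arbitrary horizons.** Define the logarithmic length of the minimum spanning tree by

$$\Psi=\frac1N\Big(\log T+\sum_{e\in\mathcal T}\log\frac{1+TD_e}{1+D_e}\Big).$$

**Theorem 3.** *For any $\mathbf C$, $\Theta$ and $T$,*

$$\Psi-2\log N-10\le R_{\rm dyn}\le R_{\rm stat}\le\Psi+3 .$$

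*Hence $\Gamma\le2\log N+13$. Conversely, for arbitrarily large $N$ there are scalar tasks on a path and a horizon such that $\Gamma\ge2\log N-O(\log\log N)$.*

Thus one tree, chosen without knowing $T$, stays within a bounded total error of every graph sequence. See Appendix A.4.

**Graphs learned from data.** DeLAMA selects its graph from noisy local models, so its sequence is random. In high dimension, this gives little advantage over $R_{\rm dyn}$.

**Theorem 4.** *Let $\Theta$ be fixed and $d\ge N$. Let each admissible $L_t$ be any measurable function of $\Theta$ and the observations. The lifelong risk of (1) is at least $\big(1-O(\sqrt{N/d})\big)R_{\rm dyn}$.*

Consequently, no rule for learning the graph beats the best static strategy by more than $\Gamma+O(H\sqrt{N/d})$. See Appendix A.5.

## 5 Related Work

### 5.1 Learning Collaboration Graphs

Zantedeschi et al. [8] learn models and a collaboration graph jointly, without a server. Wan and Vlaski [9] estimate a task graph under a Gaussian Markov random field model and bound the effect of the estimation error. Asadi et al. [6] and Galante et al. [7] prune collaborators online to identify classes of agents with equal means.

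Our work differs in two respects: i) the benchmark is the best graph for the given tasks, which need not be a generating graph; and ii) we measure the value of changing the graph separately from the cost of discovering it. We know of no earlier bound on $\Gamma$.

### 5.2 Laplacian Smoothing

Estimator (1) is the multi-task average of Feldman et al. [4], who observed that its smoothing matrix is stochastic. Blanchard et al. [5] approach oracle averaging weights in high dimension, and Wang et al. [3] give guarantees for a known graph. Alberti et al. [10] characterize the optimal unconstrained Tikhonov regularizer.

The closest work is by Chen and Liu [2]. They give the bias–variance decomposition in (2) for a fixed graph. They also find that a strength of order $t^{-1/2}$ balances their bias and variance bounds in several regimes. Theorem 2 shows that this schedule, on a suitable graph, competes with every sequence of graphs.

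### 5.3 Related Techniques

The extremal calculation behind $1/\mathrm e$ is the equal-revenue calculation from monopoly pricing [11]. The new part of Theorem 1 is that graph smoothing can attain it. Spanning forests appear in the estimation of totally positive Gaussian models [12]. Converting accumulated error into a log-determinant is familiar from the I-MMSE relation [13]. The spectrum in Lemma 1(d) is that of the classical discrete Chebyshev polynomials, and reading Laplacian equations as a balance of spring forces is also classical.

## 6 Conclusion

We determined the worst-case value of rewiring, with its leading constant, in three regimes. It can be a constant fraction of the lifelong risk on a sparse network. It is doubly logarithmic in the horizon under full communication, and bounded for a fixed population.

The results assume fixed tasks, identity Hessians and exact model updates. They do not cover drifting tasks or the partial views in the experiments of [1]. The lower bounds use large, specially arranged populations. The static strategies use the task geometry, and we do not bound the cost of learning it.

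## References

[1] S. Tang, R. Ye, C. Xu, X. Dong, S. Chen, Y. Wang. Decentralized and lifelong-adaptive multi-agent collaborative learning. arXiv:2403.06535.

[2] P.-Y. Chen, S. Liu. Bias-variance tradeoff of graph Laplacian regularizer. arXiv:1706.00544.

[3] W. Wang, J. Wang, M. Kolar, N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830.

[4] S. Feldman, B. Frigyik, M. Gupta. Multi-task averaging. arXiv:1107.4390.

[5] G. Blanchard, J.-B. Fermanian, H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[6] M. Asadi, A. Bellet, O.-A. Maillard, M. Tommasi. Collaborative algorithms for online personalized mean estimation. TMLR, 2022.

[7] F. Galante, G. Neglia, E. Leonardi. Scalable decentralized algorithms for online personalized mean estimation. arXiv:2402.12812.

[8] V. Zantedeschi, A. Bellet, M. Tommasi. Fully decentralized joint learning of personalized models and collaboration graphs. arXiv:1901.08460.

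[9] Z. Wan, S. Vlaski. Decentralized multitask learning over learned task graphs. arXiv:2608.26989.

[10] G. Alberti, E. De Vito, M. Lassas, L. Ratti, M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. NeurIPS, 2021.

[11] D. Bergemann, K. Schlag. Pricing without priors. J. Eur. Econ. Assoc., 2008.

[12] S. Lauritzen, C. Uhler, P. Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. arXiv:1702.04031.

[13] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proofs and Analysis

### A.1 Common tools

For a Laplacian $L$, put $X=SU$ and $Z=U-X$, with rows $x_i$ and $z_i$. Then $Z=LX$ and $B=\|Z\|_F^2$. Summing rows over a set $Q$ of agents gives the *cut identity*

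$$\sum_{i\in Q}z_i=\sum_{i\in Q,\ j\notin Q}w_{ij}(x_i-x_j).\tag{5}$$

**Lemma 1.**

*(a) $B(L)\le\|LU\|_F^2$ and $(S^2)_{ii}\ge(1-2L_{ii})_+$. If $L\preceq L'$, then $V(L')\le V(L)\le V(L')+\operatorname{rank}(L'-L)$.*

*(b) For $a>0$ and $K\ge1$, $\ \sum_{t\ge1}t^{-1}\min\{t/a,\,1,\,K\sqrt{a/t}\}\le2\log K+5$.*

*(c) For $y_1,\dots,y_T\in[0,1]$, $\ \sum_ty_t/t\le\log(1+\sum_ty_t^2)+2$.*

*(d) If a path on $n$ vertices has weight at least $i(n-i)/A$ on its $i$-th edge, then $V\le1+\sqrt A$.*

*Proof.* (a) Use $I-S=SL$, the inequality $(1+y)^{-2}\ge1-2y$, and eigenvalue monotonicity and interlacing.

(b) The ranges $t\le a$, $\ a<t\le K^2a$ and $t>K^2a$ contribute at most $1$, $\ 1+2\log K$ and $3$, respectively.

(c) Let $\tau=\lfloor1+\sum y_t^2\rfloor$. The terms $t\le\tau$ contribute at most $1+\log\tau$. By Cauchy–Schwarz, the others contribute at most $(\sum y_t^2/\tau)^{1/2}\le1$.

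(d) The Laplacian with weights $i(n-i)$ maps the function $i\mapsto i^p$ to $p(p+1)i^p$ plus a polynomial of lower degree. This includes the endpoints, since the weights vanish at $i=0$ and $i=n$. Its eigenvalues are therefore $p(p+1)$ for $0\le p<n$. By (a), $V\le1+\int_0^\infty(1+p^2/A)^{-2}dp\le1+\sqrt A$. ∎

To bound $R_{\rm stat}$ from below, it suffices to consider static strategies with $R\le H$. After rescaling $L$, or replacing it by zero if the schedule vanishes, we may assume

$$\sum_t\lambda_t^2=1,\qquad\sum_tB(\lambda_tL)\le NH .\tag{6}$$

In particular, $\|z_i\|\le\sqrt{NH}$ for every agent at every time.

### A.2 Analysis of Theorem 1

*Upper bound.* Put $\varphi_t=1-\rho_t/N\in[0,1]$, so that $R_{\rm dyn}=H-\sum_t\varphi_t/t$. Since $tB+V$ is nondecreasing in $t$, freezing and stopping at $\tau$ gives $R_{\rm stat}\le H-\varphi_\tau H_\tau$. Hence $\varphi_\tau\le sH/H_\tau$ for every $\tau$, and

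$$\sum_t\varphi_t(H_t-H_{t-1})\le\int_0^H\min\{1,sH/y\}\,dy=sH+sH\log(1/s).$$

Subtracting $sH$ proves the bound, with $s\log(1/s)=0$ at $s=0$. ∎

The lower bounds of Theorems 1 and 3 use the same path. Smoothing an increasing sequence of tasks has little bias if neighbors pull on each agent almost equally from both sides. We insert very long gaps, which limit the force that a static graph can ever carry. We also insert small reversals, which penalize forces that persist past a deadline.

**Lemma 2.** *Let $h=\lceil H\rceil\ge5$ and $P=4h^4$. Take integers $1\le k\le h$ and $r\ge4$, and deadlines $b_1,\dots,b_k\in[1,T]$. There are scalar tasks on a path of $N=krh^2$ agents with the following properties.*

*(i) $R_{\rm dyn}\le H-\frac1k\sum_j\log b_j+12$.*

*(ii) For a static strategy satisfying (6), put $m(\alpha)=\sum_t\min\{1,\lambda_t^2\alpha^2\}$. There are $\alpha_1,\dots,\alpha_k\ge0$ such that*

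$$\alpha_j\le P\sqrt{b_j},\qquad m(r\alpha_j)\le Pb_j,\tag{7}$$

$$R\ge H-\frac1k\sum_j\log\Big(1+\frac{b_j}{r^2}+m(\alpha_j)\Big)-O(\log h).\tag{8}$$

*Proof.* Divide the path into $k$ segments of $n=rh^2$ agents, and each segment into blocks of $h$ agents. In segment $j$, put $\eta=b_j^{-1/2}$ and $\delta=r\eta$.

Define the tasks through their gaps $u_{i+1}-u_i$. The first gap in each block is $\Lambda=4\sqrt{Nh}$. The second is $-\eta$, and we call this edge a *reversal*. All other gaps in the segment equal $\delta$. Gaps between segments are zero.

(i) Give the edges between segments weight zero, and number the agents of segment $j$ from $1$ to $n$. For $0\le i\le n$, put

$$f_i=\frac{2\eta\, i(n-i)}n-\eta\,\mathbf 1\{\text{edge }i\text{ is a reversal}\}.$$

Reversals have $2\le i\le n-2$, so $f_i\ge\eta\, i(n-i)/n$ for all $i$. Set $z_i=f_{i-1}-f_i$ and $x_i=u_i-z_i$. Then $|z_i|\le3\eta$ and

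$$x_{i+1}-x_i=u_{i+1}-u_i+f_{i+1}-2f_i+f_{i-1}.$$

On a reversal, this equals $\eta(1-4/n)\in(0,\delta]$. On any other edge, it is positive and at most the original gap.

The weights $w_i=f_i/(x_{i+1}-x_i)$ are therefore positive and give $Lx=z$. Thus $x=Su$ and $B\le9n/b_j$. Apart from the $n/h$ edges with gap $\Lambda$, the weights satisfy $w_i\ge i(n-i)/(nr)$. Lemma 1(a) and (d) give

$$V\le n/h+1+\sqrt{nr}\le3n/h.$$

Use these weights for $t\le b_j$ and zero weights afterwards. The risk per agent in the segment is at most $9+3+H-\log b_j$.

(ii) Call a block *typical* if $\sum_t\sum_{i\in\text{block}}z_{i,t}^2\le h^3$. By (6), at most a fraction $1/h$ of the blocks are atypical.

Fix a typical block in segment $j$ and number its agents $1,\dots,h$. Put

$$\gamma_t=\sum_{i=1}^h|z_{i,t}|,\qquad F=\Lambda w_1,\qquad\alpha=F/\delta .$$

Then $\sum_t\gamma_t^2\le h^4$. At time $t$, let $f_i=\lambda_tw_i(x_{i+1}-x_i)$, so that $z_i=f_{i-1}-f_i$. Since every $|z_i|\le\Lambda/4$,

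$$\lambda_tF/2\le f_1\le2\lambda_tF.$$

*The long gap.* By (5), $f_1^2\le N B(\lambda_tL)$. Summing over $t$ gives $F\le2N\sqrt h$. Hence $\alpha\le2kh^{5/2}\sqrt{b_j}\le P\sqrt{b_j}$.

*The reversal.* If $x_3>x_2$, then $\gamma_t>\eta$. Otherwise $f_2\le0$, so $z_2\ge f_1\ge\lambda_tF/2$. In both cases $\gamma_t\ge\frac12\min\{\eta,\lambda_tF\}$. Squaring and summing gives $m(r\alpha)\le Pb_j$.

*The other edges.* For $3\le i\le h-1$, we have $|f_i|\le2\lambda_tF+\gamma_t$. If $\gamma_t\le\delta/2$, then $x_{i+1}-x_i\ge\delta/2$, so $\lambda_tw_i\le4\lambda_t\alpha+2\gamma_t/\delta$. By Lemma 1(a), each agent $4\le i\le h-1$ satisfies

$$1-(S^2)_{ii}\le\min\{1,\ 16\lambda_t\alpha+8\gamma_t/\delta\}.$$

This also holds when $\gamma_t>\delta/2$, because the right side is then 1. The squares of the right side sum to at most $512\,m(\alpha)+128h^4b_j/r^2$. By Lemma 1(c), the lifelong variance of each such agent is at least

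$$H-\log\big(1+b_j/r^2+m(\alpha)\big)-O(\log h).$$

The agents not covered by this estimate form a fraction at most $5/h$, so omitting them costs at most 5. Let $\alpha_j$ be the largest $\alpha$ among the typical blocks of segment $j$, or zero if there are none. This gives (7) and (8). ∎

*Lower bound.* Apply Lemma 2 with $k=h$, $r=T$ and $b_j=T^{\min\{1,\,sk/j\}}$. Since

$$\frac1k\sum_j\min\{1,sk/j\}\ge s+s\log(1/s)-\frac1k,$$

part (i) gives the stated bound on $R_{\rm dyn}$.

For large $T$, (7) gives $\alpha_j\le T$ for every $j$. A segment with $\alpha_j\le1$ contributes at most $\log3$ to the sum in (8). If some $\alpha_j>1$, let $J$ be the largest such index. Then every $j\le J$ satisfies

$$m(\alpha_j)\le m(T)\le m(r\alpha_J)\le Pb_J .$$

The average in (8) is therefore at most $(J/k)\log b_J+O(\log h)\le s\log T+O(\log h)$. ∎

### A.3 Analysis of Theorem 2

*Upper bound.* Let $B_t$ and $V_t$ be the bias and variance terms of $S_t$, and put $M_t=I-S_t$. Using $S_t$ in problem (3) at time $t-1$ gives $\rho_{t-1}\le\rho_t-B_t$. Hence $\sum_tB_t\le N$.

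By the triangle inequality and Cauchy–Schwarz,

$$\|L^\star U\|_F\le\frac1H\sum_t\sqrt{B_t/t}\le\sqrt{N/H}.$$

By Lemma 1(a), the total bias of strategy (4) is at most $N$.

For the variance, let $\ell_p$ be the ordered eigenvalues of $L^\star$. Consider a complete dyadic interval $\mathcal I=\{2^a,\dots,2^{a+1}-1\}\subseteq[1,T]$, and put

$$\omega=\sum_{t\in\mathcal I}\frac1t\ge\frac12,\qquad\bar M=\frac1\omega\sum_{t\in\mathcal I}\frac{M_t}t .$$

For each $t\in\mathcal I$, we have $L^\star\succeq2^{a/2}\omega\bar M/H\succeq\sqrt t\,\bar M/(3H)$. Convexity and eigenvalue monotonicity give

$$\sum_{t\in\mathcal I}\frac{V_t}t\ge\omega\|I-\bar M\|_F^2\ge\sum_{t\in\mathcal I}\frac1t\sum_p\Big(1-\frac{3H\ell_p}{\sqrt t}\Big)_+^2 .$$

The variance term of strategy (4) is $\sum_p(1+\ell_p/\sqrt t)^{-2}$. Zero eigenvalues contribute equally to the two expressions. For $y=\ell_p/\sqrt t>0$,

$$(1+y)^{-2}-(1-3Hy)_+^2\le\min\{y^{-2},\,1,\,6Hy\}.$$

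By Lemma 1(b), the excess variance over all complete intervals is at most $2\log(6H)+5$ per eigenvalue. The last, incomplete interval contributes at most 1 per agent, and so does the bias. The total is less than $2\log H+11$. ∎

*Lower bound.* We use many strings of tasks that share two anchors. A dynamic graph can concentrate force on one string at a time, whereas a static graph must load them in fixed proportions.

Put

$$k=\Big\lfloor\frac{\log T}{2\log\log T}\Big\rfloor,\quad g=\Big\lceil\frac k{\log k}\Big\rceil,\quad n=T^2,\quad b_j=k^{2j},\quad\delta_j=n\sqrt{g/b_j}.$$

Then $b_k\le T$. Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$. For $1\le j\le k$, *string* $j$ has $n$ agents at

$$u=i\delta_j\mathbf e_0+\Lambda\mathbf e_j,\qquad i=1,\dots,n.$$

There are also $gn$ *anchor* agents at each of $\pm\Lambda^2\mathbf e_0$. Thus $N=(k+2g)n$. The number $\Lambda$ is chosen last and is sufficiently large in terms of $T$.

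**Step 1: a dynamic strategy.** Join each anchor group by a clique of unit weights. These cliques do not change $LU$, and each has $V\le2$.

At time $t\le b_j$, give string $j$ the path weights $c_j\,i(n-i)/n^2$, where $c_j=(b_j/t)^{1/4}$. After time $b_j$, isolate its agents.

The path contributes $\beta_i\mathbf e_0$ to the row of $LU$ for agent $i$, where $\beta_i=c_j\delta_j(2i-n-1)/n^2$. The positive and negative parts of $\beta$ each sum to at most $c_j\delta_j/4$. Join agent $i$ to every anchor at $\operatorname{sign}(\beta_i)\Lambda^2\mathbf e_0$, with weight $|\beta_i|/(gn\Lambda^2)$.

As $\Lambda\to\infty$, the string rows of $LU$ tend to zero, and the force is shared equally within each anchor group. For $t\le b_k$, let $b(t)$ be the smallest of $b_1,\dots,b_k$ that is at least $t$. The terms $c_j\delta_j=n\sqrt g\,(tb_j)^{-1/4}$ decrease in $j$ with ratio at most $1/2$, so

$$B\le\frac1{8gn}\Big(\sum_{j:\,b_j\ge t}c_j\delta_j\Big)^2+o(1)\le\frac n{2\sqrt{t\,b(t)}}+o(1).$$

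The total bias is thus at most $kn+1$.

To bound the variance, delete the string–anchor edges using Lemma 1(a). By Lemma 1(d), string $j$ then has $V\le1+n(t/b_j)^{1/8}$ for $t\le b_j$. Since $\sum_{t\le b_j}t^{-1}(t/b_j)^{1/8}\le8$,

$$R_{\rm dyn}\le\frac nN\sum_j(H-\log b_j)+O(1).\tag{9}$$

**Step 2: a budget for static graphs.** Consider a static strategy satisfying (6). Let $NY$ be its total bias, and let $na_j$ be the total weight of $L$ inside string $j$.

For large $T$, we have $\delta_j\ge T^{3/2}\ge4\sqrt{NH}$. The following therefore hold for the rows of $X$ at every time.

- Along string $j$, the $\mathbf e_0$-coordinate increases by at least $\delta_j/2$ at each step.
- The $\mathbf e_0$-coordinates of any two string agents differ by at most $\Lambda$ and lie between those of the two anchor groups.
- In the $\mathbf e_j$-coordinate, each agent of string $j$ exceeds every outside agent by at least $\Lambda/2$.

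Fix $t$. Define the *tension* of an edge as its weight in $\lambda_tL$ times the absolute difference of the $\mathbf e_0$-coordinates of $X$ at its endpoints. Let $\sigma_j$ be the sum of $\|z_i\|$ over string $j$, and let $\sigma_0$ be the sum over the anchors. Then $\sum_{j=0}^k\sigma_j\le\sqrt{NB(\lambda_tL)}$.

Apply (5) to string $j$ in coordinate $\mathbf e_j$. The edges leaving the string have total weight at most $2\sigma_j/\Lambda\le1$ in $\lambda_tL$. Those leading to other strings therefore have total tension at most $2\sigma_j$.

Apply (5) to each anchor group in coordinate $\mathbf e_0$. If $\pi_j$ is the total tension between string $j$ and the anchors, then $\sum_j\pi_j\le\sigma_0$.

Finally, apply (5) in coordinate $\mathbf e_0$ to the first $p$ agents of string $j$. The edges inside the string that cross this cut have total tension at most $3\sigma_j+\pi_j$. Every internal edge crosses at least one such cut, so summing over $p$ gives $\lambda_ta_j\delta_j/2\le3\sigma_j+\pi_j$. Hence

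$$\lambda_t\sum_ja_j\delta_j\le6\sqrt{NB(\lambda_tL)}.$$

Put $\zeta_j=a_j\delta_j/n=a_j\sqrt{g/b_j}$. Squaring and summing over $t$ yields

$$\frac nN\sum_j\zeta_j\le6\sqrt Y.\tag{10}$$

**Step 3: the static variance.** By Lemma 1(a) and the bound on outgoing weight, string $j$ contributes at least $n(1-y_t)-2$ to $V(\lambda_tL)$, where $y_t=\min\{1,4\lambda_ta_j\}$.

Put $b_0=1$ and $\mu_j=\sum_{b_{j-1}<t\le b_j}\lambda_t^2$, so that $\sum_j\mu_j\le1$. Since $a_j^2\le\zeta_j^2\,b_{j-1}k\log k$,

$$1+\sum_{t\le b_j}y_t^2\le2b_{j-1}+16a_j^2\mu_j\le16(\log k)\,b_{j-1}(1+\zeta_j)^2(1+k\mu_j).$$

Cauchy–Schwarz gives $\sum_{t>b_j}y_t/t\le4a_j/\sqrt{b_j}\le4\zeta_j$. Applying Lemma 1(c) to the times $t\le b_j$, we obtain

$$\sum_t\frac{y_t}t\le\log b_j-2\log k+\log\log k+6\zeta_j+k\mu_j+O(1).$$

Sum over the strings, add the bias, and use (10):

$$R\ge\frac nN\sum_j\big(H-\log b_j+2\log k-\log\log k\big)+Y-36\sqrt Y-O(1).$$

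Here $Y-36\sqrt Y\ge-324$ and $kn/N=1-O(1/\log k)$. Comparing with (9) gives $\Gamma\ge2\log k-\log\log k-O(1)$, as required. ∎

### A.4 Analysis of Theorem 3

*Risk of the tree.* Use the weights $w_e=1/(D_e+\varepsilon)$ on $\mathcal T$ and the schedule $\lambda_t=1/t$. For each eigenvalue $\ell$ of $L$,

$$\sum_{t=1}^T\frac{\ell^2}{(t+\ell)^2}\le\ell,\qquad\sum_{t=1}^T\frac t{(t+\ell)^2}\le1+\log\frac{T+\ell}{1+\ell}.$$

The total bias is thus at most $\operatorname{tr}(U^\top LU)=\sum_ew_eD_e\le N$. The total variance is at most $N+\log\det(TI+L)-\log\det(I+L)$.

Let $E$ be the $(N-1)\times N$ signed incidence matrix of $\mathcal T$, and put $W=\operatorname{diag}(w_e)$. Then

$$\det(tI+L)=t\det(tI+W^{1/2}EE^\top W^{1/2}).$$

Hadamard's inequality gives $\det(TI+L)\le T\prod_e(T+2w_e)$. The matrix $EE^\top$ is positive definite with integer entries, so its principal minors are at least 1. Expanding in principal minors gives $\det(I+L)\ge\prod_e(1+w_e)$. Letting $\varepsilon\to0$, we obtain $R_{\rm stat}\le\Psi+2+\log2$. ∎

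To bound the dynamic risk, we show that small bias limits the total force on each agent, even when the forces cancel.

**Lemma 3.** *For every Laplacian and every agent $i$, $\ \sum_jw_{ij}\|x_j-x_i\|\le\sqrt{NB}$.*

*Proof.* Let $\Phi$ have rows $\phi_j=(x_j-x_i)/\|x_j-x_i\|$, with $\phi_j=0$ if $x_j=x_i$. These rows are subgradients of the convex function $\|\cdot-x_i\|$. Hence every term in

$$\langle\Phi,Z\rangle=\langle\Phi,LX\rangle=\sum_{\{j,j'\}}w_{jj'}\langle\phi_j-\phi_{j'},x_j-x_{j'}\rangle$$

is nonnegative. The edges at $i$ contribute $\sum_jw_{ij}\|x_j-x_i\|$, and $\langle\Phi,Z\rangle\le\sqrt{NB}$. ∎

*Lower bound on the dynamic risk.* Fix $t$. It suffices to consider admissible $L$ with $tB+V\le N$, so $B\le N/t$. Order the tree lengths as $D_1\ge\dots\ge D_{N-1}$, and the eigenvalues of $L$ as $0=\ell_0\le\dots\le\ell_{N-1}$.

Suppose $\sqrt{tD_p}\ge8N$, and call an edge of $\mathbf C$ *long* if $D_e\ge D_p$. On a long edge,

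$$\|x_i-x_j\|\ge\sqrt{D_p}-2\sqrt{N/t}\ge\sqrt{D_p}/2.$$

By Lemma 3, the long edges at any agent have total weight at most $2N/\sqrt{tD_p}$. Their Laplacian thus has norm at most $4N/\sqrt{tD_p}$.

By minimality of $\mathcal T$, the remaining edges of $\mathbf C$ have the same connected components as the tree edges shorter than $D_p$. There are at least $p+1$ such components. Apply the Courant–Fischer theorem to vectors that are constant on each component. This gives $\ell_p\le4N/\sqrt{tD_p}$, and hence

$$(1+\ell_p)^{-2}\ge\Big(1-\frac{8N}{\sqrt{tD_p}}\Big)_+\ge\frac{tD_p}{1+tD_p}-\min\Big\{tD_p,\,1,\,\frac{8N}{\sqrt{tD_p}}\Big\}.$$

These inequalities also hold when $0<\sqrt{tD_p}<8N$. Divide by $t$, sum over time, and apply Lemma 1(b). Eigenvalue number $p$ contributes at least

$$\log\frac{1+TD_p}{1+D_p}-2\log(8N)-5$$

to the lifelong variance. This bound is trivial if $D_p=0$. The eigenvalue $\ell_0$ contributes $H\ge\log T$. Therefore $R_{\rm dyn}\ge\Psi-2\log N-10$. ∎

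*Sharpness.* Let $k$ be large, and apply Lemma 2 with $r=2^k$, $b_j=r^{6j}$ and $T=r^{6k}$. Then $k\le h=O(k^2)$, $\ P<r$ and $\log N=\log r+O(\log k)$.

For a static strategy satisfying (6), put $y_j=r^2m(\alpha_j)/b_j$. Lemma 2 gives

$$R-R_{\rm dyn}\ge2\log r-\frac1k\sum_j\log(2+y_j)-O(\log k).\tag{11}$$

The function

$$A(\alpha)=\max\{m(\alpha)/\alpha^2,\ (rP)^{-2}\}$$

is nonincreasing and takes values in $[(rP)^{-2},1]$.

Consider the indices with $y_j>P$. Since $m(\alpha)\le\alpha^2$, they satisfy $\alpha_j\ge r^{3j-1}$. By (7), they also satisfy $r\alpha_j<r^{3j+2}$. Their intervals $[\alpha_j,r\alpha_j]$ are therefore disjoint.

For each such index, the two inequalities in (7) give

$$(rP)^{-2}\le\frac{A(\alpha_j)}{y_j},\qquad\frac{m(r\alpha_j)}{(r\alpha_j)^2}\le\frac{P\,A(\alpha_j)}{y_j}.$$

Thus $\log A$ falls by at least $\log(y_j/P)$ across the interval. Its total fall is at most $2\log(rP)$, so

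$$\frac1k\sum_j\log(2+y_j)\le\log(3P)+\frac2k\log(rP)=O(\log k).$$

Substituting into (11) gives $\Gamma\ge2\log N-O(\log\log N)$. ∎

### A.5 Analysis of Theorem 4

Fix $t$ and write $\bar Y_t/\sqrt d=U+G/\sqrt t$, where $G$ has independent $\mathcal N(0,1/d)$ entries. Let $\Pi$ be the orthogonal projection onto the row space of $U$, which has dimension at most $N$. Using operator norms, put

$$\xi=\|GG^\top-I\|+\|G\Pi\|.$$

For $d\ge N$, standard Gaussian matrix bounds give $\mathbb E\|GG^\top-I\|=O(\sqrt{N/d})$ and $\mathbb E\|G\Pi\|\le2\sqrt{N/d}$ [14, Theorems 4.7.1 and 7.3.1].

Simultaneously for every admissible $L$,

$$\begin{aligned}\frac1d\|S\bar Y_t-\Theta\|_F^2&=B+\frac1t\operatorname{tr}(SGG^\top S)-\frac2{\sqrt t}\langle(I-S)U,\,SG\Pi\rangle\\&\ge B+\big(1-\|GG^\top-I\|\big)\frac Vt-2\|G\Pi\|\sqrt{BV/t}\\&\ge(1-\xi)\Big(B+\frac Vt\Big).\end{aligned}$$

The left side is also nonnegative, so it is at least $(1-\xi)\rho_t/t$, however $L$ was selected. Taking expectations, summing over $t$ and dividing by $N$ proves the theorem. ∎
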